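# THE DISCREPANCY OF THE WEIGHTS AND THE WORST-CASE RESIDUAL OF A RELAXED EXTRAGRADIENT METHOD FOR VARIATIONAL INEQUALITIES AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed extragradient scheme of Zhang, Zhao and Dong in Hilbert space, with weights bounded away from zero and viscosity coefficients decreasing to zero. Suppose that, over any $l$ consecutive steps, the accumulated weights deviate from uniform growth by at most $D(l)$, where $D>0$ is nondecreasing and $D(l)\le l^2D(1)$. We determine, up to constant factors, the logarithm of the worst-case residual of the last iterate. In particular, this hypothesis guarantees a rate of asymptotic regularity that is uniform over the problem data if and only if $\sum_{l\ge2}1/(l\log l\,D(l))=\infty$. Thus $D(l)\asymp\log\log l$ is sufficient and $D(l)\asymp(\log\log l)^{1+\varepsilon}$ is not. The lower bounds hold for two linear nonexpansive mappings on $\ell^2$.

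*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 49J40.
*Keywords:* Strict pseudo-contraction, variational inequality, asymptotic regularity, discrepancy, Rudin–Shapiro polynomials.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2 .$$
A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $0<\lambda<2\alpha$, $0<\mu<2\beta$. Ceng, Wang and Yao [4] showed that $(x^*,y^*)\in C\times C$ solves the general system of variational inequalities
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C,$$
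exactly when $y^*=P_C(I-\mu B)x^*$ and $x^*$ is fixed by
$$G=P_C(I-\lambda A)P_C(I-\mu B).$$

Let $S_1,\dots,S_N$ be $\kappa$-strict pseudo-contractions of $C$, and assume that $G,S_1,\dots,S_N$ have a common fixed point $x^*$. Let $f:C\to C$ be a contraction with coefficient $\rho<1$. Zhang, Zhao and Dong [13] introduced the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\Big(\delta_nI+(1-\delta_n)\sum_{i=1}^N\eta_i^{(n)}S_i\Big)Gx_n,\tag{1.1}$$
where $x_1\in C$, the coefficients are nonnegative, and $\alpha_n+\beta_n+\gamma_n=\sum_i\eta_i^{(n)}=1$. We always assume that, for some $b>0$,
$$b\le\gamma_n\le1-b,\qquad\kappa\le\delta_n\le1-b,\qquad\eta_i^{(n)}\ge b.\tag{1.2}$$
The hypotheses of [13] imply (1.2) for large $n$. Their strong convergence theorem also requires $\rho<1/2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$\delta_{n+1}-\delta_n\to0,\qquad\eta_i^{(n+1)}-\eta_i^{(n)}\to0.\tag{1.3}$$

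Later convergence theorems, such as that of Aoyama and Kohsaka [1] for strongly quasinonexpansive sequences, need no condition like (1.3). The situation is different for rates. For a single nonexpansive mapping, residuals of order $1/n$ were obtained by Sabach and Shtern [11] and Lieder [9]. For varying mappings, the rates of Cheval [5] assume a summable variation, and those of Firmino and Leuştean [6] assume resolvent-like relations between the mappings. The rates of Borwein, Li and Tam [3] and Barros et al. [2] allow general variation, but require Hölder error bounds on the data.

We ask how irregular the weights in (1.1) may be if the residual
$$r(x_n)=\|x_n-Gx_n\|+\max_i\|x_n-S_ix_n\|$$
is to obey a rate that is uniform over the problem data.

The answer is given by a discrepancy. Put $w_i^{(k)}=(1-\delta_k)\eta_i^{(k)}$. For a finite interval $\mathcal I$ of indices, let $\bar w=\sum_{k\in\mathcal I}\gamma_kw^{(k)}/\sum_{k\in\mathcal I}\gamma_k$ and
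$$\operatorname{disc}(\mathcal I)=\max_{\mathcal J\subset\mathcal I}\ \max_i\Big|\sum_{k\in\mathcal J}\gamma_k\big(w_i^{(k)}-\bar w_i\big)\Big|,$$
where $\mathcal J$ runs over subintervals. Condition (1.3) says precisely that $\operatorname{disc}(\{n,n+1\})\to0$. If consecutive weights differ by at most $\omega$ on $\mathcal I$, then $\operatorname{disc}(\mathcal I)\le\omega|\mathcal I|^2$. So discrepancy bounds that grow faster than quadratically are of no interest.

For a nondecreasing function $D:[1,\infty)\to(0,\infty)$, put $l_j=2^{2^j}$ and
$$\Phi_D(h)=\min_{m\ge0}\Big\{2^m+\sum_{j\ge m,\ l_j\le h}\log\Big(1+\frac1{D(l_j)}\Big)\Big\}.\tag{1.4}$$
With the convention $\alpha_0=1$, let $\tau_n$ be the least $\tau\ge1$ such that $\prod_{k=n-\tau}^{n-1}(1-\alpha_k)\le\frac12$. For example, $\tau_n\asymp n^a$ if $\alpha_n=\frac12n^{-a}$, $0<a\le1$.

Suppose that $\frac12\ge\alpha_n\downarrow0$ and $D(l)\le l^2D(1)$. We prove that, for large $n$, the worst-case residual under the hypothesis $\operatorname{disc}(\mathcal I)\le D(|\mathcal I|)$ is
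$$\exp\big(-\Theta(\Phi_D(\tau_n))\big),$$
with constants independent of $D$. This one formula covers polynomial rates for slowly varying weights, much slower rates for unbounded discrepancy, and the loss of every rate just above $D(l)=\log\log l$. The worst case is taken over the data, in infinite dimensions, and over all weights obeying the bound. We do not classify individual weight sequences or optimize the constants.

The upper bound compares an orbit with itself at two different times, as in Kobayashi [8], but uses a separate matching of times for each operator. It then applies Widman's hole-filling device [12]. The lower bound borrows two ideas from physics and signal processing: resonant (Rabi) transitions, and pulse compression by Golay–Rudin–Shapiro sequences [7, 10].

## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. In the upper estimates they depend only on $N,\kappa,b,\lambda/\alpha,\mu/\beta$. In Lemmas 2.4–2.6 and Theorem 3.2 they are absolute.

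Put
$$F_0=I-G,\quad F_i=(I-S_i)G,\quad\mathbf F=(F_0,\dots,F_N):C\to H^{N+1},\quad M_w=F_0+\sum_{i=1}^Nw_iF_i .$$
Each $S_i$ is $\frac{1+\kappa}{1-\kappa}$-Lipschitz, so $r(x)\le K\|\mathbf Fx\|$. With $M_n=M_{w^{(n)}}$, the scheme reads
$$x_{n+1}=x_n-\gamma_nM_nx_n+e_n,\qquad e_n=\alpha_n(f(x_n)-x_n).$$
We write $\mathcal E(\mathcal I)=\sum_{k\in\mathcal I}\|\mathbf Fx_k\|^2$ and $\varepsilon(\mathcal I)=\sum_{k\in\mathcal I}\|e_k\|$.

**Lemma 2.1.** *Let $w$ lie in the convex hull of the vectors $w^{(n)}$.*

(i) *$I-M_w$ maps $C$ into $C$, and for $x,y\in C$,*
$$2\langle M_wx-M_wy,x-y\rangle\ge(1-b)\|M_wx-M_wy\|^2+c\|\mathbf Fx-\mathbf Fy\|^2.\tag{2.1}$$

(ii) *There are monotone mappings $A_0,\dots,A_N$, independent of $w$, with $\|A_ix\|\le K\|\mathbf Fx\|$ and $M_w=\sum_{i=0}^Np_iA_i$. The coefficients $p_i$ lie in $[c,1]$ and are affine functions of $w$ with slopes at most $K$.*

*Proof.* Put $\xi=x-y$ and $\phi_i=F_ix-F_iy$. Each of the four factors of $G$ is averaged. Adding their defining inequalities and using the Cauchy–Schwarz inequality gives
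$$\|Gx-Gy\|^2\le\|\xi\|^2-\nu\|\phi_0\|^2,\qquad\frac1\nu=2+\frac\lambda{2\alpha-\lambda}+\frac\mu{2\beta-\mu}.$$
Equivalently, $2\langle\phi_0,\xi\rangle\ge(1+\nu)\|\phi_0\|^2$. Strict pseudo-contractivity gives $2\langle\phi_i,\xi-\phi_0\rangle\ge(1-\kappa)\|\phi_i\|^2$. Hence, for $t\ge0$,
$$2\langle\phi_0+t\phi_i,\xi\rangle\ge(1+\nu)\|\phi_0\|^2+2t\langle\phi_0,\phi_i\rangle+t(1-\kappa)\|\phi_i\|^2.\tag{2.2}$$

For $t=1-\delta_n\in[b,1-\kappa]$, the right side is at least $\nu\|\phi_0\|^2+\|\phi_0+t\phi_i\|^2$. Averaging with the weights $\eta_i^{(n)}\ge b$ proves (2.1) for $w^{(n)}$. The left side of (2.1) is affine in $w$ and the right side is convex, so (2.1) extends to the convex hull. Also $I-M_w$ is a convex combination of $G$ and the $S_iG$. This proves (i).

For $t=t_0:=(1+\nu)(1-\kappa)$, the right side of (2.2) equals $(1+\nu)\|\phi_0+(1-\kappa)\phi_i\|^2$. So $A_0=F_0$ and $A_i=F_0+t_0F_i$ are monotone. Take $p_i=w_i/t_0\ge b^2/2$ for $i\ge1$, and $p_0=1-\sum_{i\ge1}p_i\ge\nu/(1+\nu)$. □

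By (2.1) and (1.2),
$$\|x-y-\gamma_n(M_nx-M_ny)\|^2\le\|x-y\|^2-c\|\mathbf Fx-\mathbf Fy\|^2.\tag{2.3}$$
Put $R=\max\{\|x_1-x^*\|,\|f(x^*)-x^*\|/(1-\rho)\}$. The induction in Step 1 of the proof of [13, Theorem 3.1] works for every $\rho<1$ and gives $\|x_n-x^*\|\le R$. Consequently $\|e_n\|\le2R\alpha_n$.

**Lemma 2.2.** *For $\mathcal I=[m,m+h)$ and every $z\in C$,*
$$\mathcal E(\mathcal I)\le K\big(\|x_m-z\|^2+h^2\|\mathbf Fz\|^2+\varepsilon(\mathcal I)^2\big).$$

*Proof.* Put $a_k=\|x_k-z\|$, $\phi_k=\|\mathbf Fx_k-\mathbf Fz\|$ and $\varepsilon_k=\|e_k\|+K\|\mathbf Fz\|$. By (2.3), $a_{k+1}\le(a_k^2-c\phi_k^2)^{1/2}+\varepsilon_k$. Thus $a_k+\varepsilon_k\le a:=a_m+\sum_{j\in\mathcal I}\varepsilon_j$ for $k\in\mathcal I$, and $c\phi_k^2\le a_k^2-a_{k+1}^2+2a\varepsilon_k$. Summing gives $c\sum\phi_k^2\le3a^2$, which implies the claim. □

The next lemma is the main upper estimate. Its linear dependence on $d$ is what locates the threshold.

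**Lemma 2.3.** *Let $\mathcal I=[m-L,m)$ with $L\ge4$, and suppose $\operatorname{disc}(\mathcal I)\le d$. Write $\mathcal E=\mathcal E(\mathcal I)$ and $\varepsilon=\varepsilon(\mathcal I)$. Then, for $1\le l\le\sqrt L$,*
$$\|x_m-x_{m-l}\|^2\le K(d+l^2/L)\,\mathcal E+K(1+d)\varepsilon^2.$$

*Proof.* Let $d_0\in(0,1]$ be a small constant, fixed in Case 1.

*Case 1: $d\le d_0$.* Choose $s\in[m-L,m-L/2)$ with $\|\mathbf Fx_s\|^2\le2\mathcal E/L$. Let $\bar M=M_{\bar w}$, and define $y_s=x_s$, $y_{k+1}=y_k-\gamma_k\bar My_k$. Applying (2.1) to $y_{k+1}$ and $y_k$ gives
$$\|\bar My_{k+1}\|^2\le\|\bar My_k\|^2-c\|\mathbf Fy_{k+1}-\mathbf Fy_k\|^2.$$
Hence, for $s\le k\le m$,
$$\|\bar My_k\|\le K\sqrt{\mathcal E/L},\qquad\sum_{j=s}^{m-1}\|\mathbf Fy_{j+1}-\mathbf Fy_j\|\le K\sqrt{\mathcal E},\qquad\|\mathbf Fy_k\|\le K\sqrt{\mathcal E}.\tag{2.4}$$

Put $\Sigma_{i,k}=\sum_{j=s}^{k-1}\gamma_j(w_i^{(j)}-\bar w_i)$, so that $|\Sigma_{i,k}|\le d$. Define
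$$\xi_k=x_k-y_k+\sum_{i\ge1}\Sigma_{i,k}F_iy_k,\qquad a_k=M_kx_k-M_ky_k.$$
Then $\xi_s=0$ and
$$\xi_{k+1}=\xi_k-\gamma_ka_k+e_k+\sum_{i\ge1}\Sigma_{i,k+1}(F_iy_{k+1}-F_iy_k).$$
With $\phi_k=\|\mathbf Fx_k-\mathbf Fy_k\|$, inequality (2.3) gives
$$\|\xi_k-\gamma_ka_k\|^2\le\|\xi_k\|^2-c\phi_k^2+Kd\phi_k(\|\mathbf Fx_k\|+\phi_k)\le\|\xi_k\|^2+Kd^2\|\mathbf Fx_k\|^2,$$
provided that $d_0$ is small enough. By induction and (2.4), both $\|\xi_k\|$ and $\|x_k-y_k\|$ are at most $Kd\sqrt{\mathcal E}+\varepsilon$. Since $\|y_m-y_{m-l}\|\le Kl\sqrt{\mathcal E/L}$, the claim follows.

*Case 2: $d>d_0$.* Put $t_k=\sum_{j<k}\gamma_j$. On $[t_{m-L},t_m]$, let $X$ be the piecewise linear function with $X(t_k)=x_k$. On $[t_k,t_{k+1})$, let $\bar X=x_k$ and $e=e_k/\gamma_k$, and let $p_i$ be the coefficients of $M_k$ from Lemma 2.1(ii). With $a_i=A_i\bar X$,
$$X'=-\sum_{i=0}^Np_ia_i+e.$$
The $L^2$ norms of $X'$ and of each $a_i$ are at most $K\mathcal N$, where $\mathcal N^2=\mathcal E+\varepsilon^2$.

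Let $\ell=t_m-t_{m-l}\le l$ and $\xi(t)=X(t)-X(t-\ell)$. The domain of $\xi$ has length at least $bL/2$, and $\|\xi\|_{L^2}\le\ell\|X'\|_{L^2}$. So $\|\xi(t')\|\le K\mathcal N$ for some $t'$. Let $Y$ be the maximum of $\|\xi\|$ on $[t',t_m]$, attained at $t''$. Then
$$\tfrac12Y^2\le K\mathcal N^2+2\varepsilon Y-\sum_{i=0}^NB_i,\qquad B_i=\int_{t'}^{t''}\big\langle (p_ia_i)(t)-(p_ia_i)(t-\ell),\xi(t)\big\rangle\,dt.\tag{2.5}$$

Fix $i$, and put $P(t)=\int_{t'}^tp_i(u)\,du$ and $\tilde P(t)=\int_{t'}^tp_i(u-\ell)\,du$. Both functions have slopes in $[c,1]$, and the discrepancy bound gives $|P-\tilde P|\le Kd$. For $0\le\theta\le\min\{P(t''),\tilde P(t'')\}$, match the times $u=P^{-1}(\theta)$ and $v=\tilde P^{-1}(\theta)$. Then $|u-v|\le Kd$.

The unmatched part of $B_i$ is an integral over an interval of length at most $Kd$. Its modulus is therefore at most $K\sqrt d\,\mathcal NY$. The matched part is
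$$\int\big[\langle a_i(u),\xi(u)\rangle-\langle a_i(v-\ell),\xi(v)\rangle\big]\,d\theta.$$
Put $\zeta=\bar X(u)-\bar X(v-\ell)$. Monotonicity gives $\langle a_i(u)-a_i(v-\ell),\zeta\rangle\ge0$, so the integrand is at least
$$-\|a_i(u)\|\,\|\xi(u)-\zeta\|-\|a_i(v-\ell)\|\,\|\xi(v)-\zeta\|.$$

Choose a constant $K'$ with $|u-v|+1\le K'd$. Let $V(t)$ be the integral of $\|X'\|$ over $[t-K'd,t+K'd]\cap[t_{m-L},t_m]$. Then
$$\|\xi(u)-\zeta\|\le V(u)+V(u-\ell),\qquad\|\xi(v)-\zeta\|\le V(v)+V(v-\ell),$$
and $\|V\|_{L^2}\le Kd\mathcal N$. Since $d\theta=p_i(u)\,du=p_i(v-\ell)\,dv$, the Cauchy–Schwarz inequality yields
$$B_i\ge-Kd\mathcal N^2-K\sqrt d\,\mathcal NY.$$
Now (2.5) gives $Y^2\le Kd\mathcal N^2$. As $\xi(t_m)=x_m-x_{m-l}$, this completes the proof. □

We next prepare the lower bound. Let $\mathcal X=\ell^2(\mathbb Z;\mathbb C^3)$, regarded as a real Hilbert space, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb C^3$. Put $(Ux)(s)=x(s-1)$ and $\Delta=(I-U)^*(I-U)$. Given bounded operators $E=-E^*$ and $Q=Q^*\ge E^*E$, define
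$$T_\sigma=(I+\Delta)^{-1}U(I+\sigma E)(I+Q)^{-1},\qquad|\sigma|\le1.$$
Note that $T_\sigma$ is affine in $\sigma$.

**Lemma 2.4.** (i) *The operators $\frac14(5T_\sigma-I)$ and $T_\sigma$ have norm at most $1$.*

(ii) *If $Qx=0$, then $\|T_\sigma x-Ux\|\le\|\Delta x\|$ and $\|T_\sigma^*Ux-x\|\le\|\Delta x\|$.*

(iii) *If $\|x\|\le1$, then $\sup_s|x(s)|^4\le40\|x-T_\sigma^*x\|$.*

*Proof.* We claim that both $T=(I+\Delta)^{-1}U$ and $T=(I+\sigma E)(I+Q)^{-1}$ satisfy
$$\|Tx\|^2+\tfrac12\|x-Tx\|^2\le\|x\|^2.$$
For the first, the Fourier transform reduces this to $\frac12(q+2q^2)\le2q+q^2$, where $q\in[0,4]$ is the symbol of $\Delta$. For the second, write $x=y+Qy$. Then
$$\|x\|^2-\|y+\sigma Ey\|^2\ge\|Qy\|^2+\|Ey\|^2\ge\tfrac12\|Qy-\sigma Ey\|^2.$$
It follows that $\|T_\sigma x\|^2+\frac14\|x-T_\sigma x\|^2\le\|x\|^2$, which is (i).

If $Qx=0$, then $Ex=0$, so the second factor and its adjoint fix $x$. This gives (ii).

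Finally, $\|T_\sigma^*x\|\le\|(I+\Delta)^{-1}x\|$. Hence
$$\tfrac15\|(I-U)x\|^2\le\|x\|^2-\|T_\sigma^*x\|^2\le2\|x-T_\sigma^*x\|.$$
Together with $\sup_s|x(s)|^2\le2\|x\|\,\|(I-U)x\|$, this gives (iii). □

For large $h$, let $g_h\in\ell^2(\mathbb Z)$ be the unit vector proportional to
$$k\mapsto\min\big\{1,\big(h^{-0.9}\min\{k,h-k\}-1\big)_+\big\}.$$
It is nonnegative and supported in $(h^{0.9},h-h^{0.9})$. Direct calculation gives
$$\|g_h\|_\infty\le Kh^{-0.5},\quad\|(I-U)g_h\|\le Kh^{-0.95},\quad\|\Delta g_h\|\le Kh^{-1.4},\quad\|g_h-h^{-1/2}1_{[0,h)}\|\le Kh^{-0.05}.\tag{2.6}$$

For a large power of two $L$, put $h=2^{\lceil0.9\log_2L\rceil}$. A *train* is a vector
$$\varphi=\sum_{0\le j<L/h}(U^{jh}g_h)\,\xi_j,\qquad\xi_j\in\operatorname{span}\{\mathbf e_1,\mathbf e_2\},\quad\sum_j|\xi_j|^2=1.$$

**Lemma 2.5** (cf. [7, 10]). *There is a unitary operator $\Psi$ that commutes with $U$ and moves supports only to the right, by less than $L$, such that $\Psi(g_h\mathbf e_1)$ is a train with every $\xi_j$ equal to $\pm(h/L)^{1/2}\mathbf e_1$ or $\pm(h/L)^{1/2}\mathbf e_2$.*

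*Proof.* Write $L/h=2^m$. Let $\mathsf H$ act by $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the first two coordinates and fix the third. Let $\mathsf D_i=\operatorname{diag}(I,U^{2^ih},I)$, and take $\Psi=\mathsf D_{m-1}\mathsf H\cdots\mathsf D_0\mathsf H$. By induction, after $i$ pairs of factors the image of $g_h\mathbf e_1$ consists of the translates $U^{jh}g_h$, $0\le j<2^i$. Each occurs in exactly one of the first two coordinates, with coefficient $\pm2^{-i/2}$. □

The next lemma shows how a small oscillation of $\sigma$ can reflect selected members of a train. Let $W\le L^{0.05}$ be a power of two, possibly smaller than $1$, and put
$$p=2^{\lceil0.4\log_2L\rceil},\quad\omega=\frac{2\pi}p,\quad q=2-2\cos\omega,\quad\Lambda=\frac{p^2}{\max\{W,1\}},\quad\vartheta=\pi\min\{W,1\}.$$
For large $L$, the integer $p$ divides both $h$ and $\Lambda$, and $L^{0.75}\le\Lambda\le h^{0.9}$. Also $q\le40p^{-2}\le40/\Lambda$.

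Let $\Pi$ be the projection of $\mathbb C^3$ onto $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$, and let $v$ be a unit vector in its range. Put
$$J(t)=e^{it}\mathbf e_3v^*-e^{-it}v\mathbf e_3^*.$$
The *gate at $0$ with direction $v$* is the pair of multiplication operators
$$E_\circ(s)=p^{-1}J(\omega s)1_{[0,\Lambda)}(s),\qquad Q_\circ(s)=(p^{-2}I+q\Pi)1_{[0,\Lambda)}(s).$$
Clearly $E_\circ^*=-E_\circ$ and $Q_\circ\ge E_\circ^*E_\circ$. Gates at other positions are obtained by translation.

**Lemma 2.6.** *Suppose that $E$ and $Q$ coincide with $E_\circ$ and $Q_\circ$ on sequences supported in $[\Lambda-L,L)$. Let $\varphi$ be a train, and let $\varphi'$ be obtained from it by replacing $\xi_j$ with $(I-2vv^*)\xi_j$ for $j$ in a set $\mathcal S$. For $\iota\in\{-1,0,1\}$ and $-L\le n<0$, put*
$$\sigma_n=\begin{cases}\iota\,\dfrac{2\pi W}p\cos\omega n,&-(j+1)h\le n<-jh\text{ for some }j\in\mathcal S,\\[1ex]0,&\text{otherwise},\end{cases}$$
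*and let $\mathcal P_\iota=T_{\sigma_{-1}}\cdots T_{\sigma_{-L}}$. Then there are real numbers $c_\iota$ with $\sum|c_\iota|=1$, and a number $\Gamma\in[(1+1/W)^{-K},1]$, such that*
$$\Big\|\sum_\iota c_\iota\mathcal P_\iota U^{-L}\varphi-\Gamma\varphi'\Big\|\le KL^{-0.1}.$$

*Proof.* We construct an approximate orbit for one member $g\,\xi$ of the train, where $g=U^{jh}g_h$, normalized so that $|\xi|=1$. Put $a=\iota\vartheta/\Lambda$ if $j\in\mathcal S$, and $a=0$ otherwise.

If $g(s-n)\ne0$ and $0\le s<\Lambda$, then $-(j+1)h\le n<-jh$. For such $s$ and $n$, with $t=\omega(s-n)$,
$$\sigma_nE_\circ(s)=2a\cos(\omega n)J(\omega s)=aJ(t)+aJ(2\omega s-t).\tag{2.7}$$

Let $\epsilon=p^{-2}+q$ and $\Pi^\perp=I-\Pi$. Define
$$y(s)=\begin{cases}\xi,&s\le0,\\ e^{-\epsilon s}e^{asJ(0)}\xi,&0\le s\le\Lambda,\\ e^{-q(s-\Lambda)\Pi^\perp}y(\Lambda),&s\ge\Lambda.\end{cases}$$
The first differences of $y$ are $O(\Lambda^{-1})$. Its centered second differences are $O(\Lambda^{-2})$, except at $s=0$ and $s=\Lambda$.

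Put $\Xi(s,t)=a\sum_{0\le k<s}J(2\omega k-t)$ for $0\le s\le\Lambda$, and $\Xi=0$ elsewhere. The sum over any $p$ consecutive values of $k$ vanishes, so $\Xi(\Lambda,t)=0$ and $\|\Xi\|\le Kp/\Lambda$. With $Z(t)=\operatorname{diag}(1,1,e^{it})$, define
$$z_n(s)=(I+\Xi(s,t))Z(t)y(s),\quad t=\omega(s-n),\qquad\psi_n(s)=g(s-n)z_n(s).$$

We first claim that, whenever $g(s-n)\ne0$,
$$(I+q\Pi^\perp)z_{n+1}(s+1)-(I+\sigma_nE_\circ(s))(I+Q_\circ(s))^{-1}z_n(s)=O(p/\Lambda^2).\tag{2.8}$$
The two terms have the same value of $t$. For $s<0$ they are equal, and for $s\ge\Lambda$ they differ by $O(q^2)$. For $0\le s<\Lambda$, use (2.7), the identity $Z(t)J(0)=J(t)Z(t)$, and $q\Pi^\perp-\epsilon I=-Q_\circ(s)$. Up to $O(p/\Lambda^2)$, each term then equals
$$\big[I+\Xi(s,t)+aJ(t)+aJ(2\omega s-t)-Q_\circ(s)\big]Z(t)y(s).$$
This proves (2.8).

Next fix $n$, and regard $z_n$ as a function of $s$. Summing the geometric series shows that, on $[0,\Lambda]$, the matrix $\Xi(s,\omega(s-n))$ is a combination of $e^{\pm i\omega s}$ with coefficients of norm $O(p/\Lambda)$. Moreover, $\Delta e^{i\omega s}=qe^{i\omega s}$. The discrete product rule therefore gives $z_n=O(1)$, $(I-U)z_n=O(1/p)$ and
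$$(\Delta-q\Pi^\perp)z_n(s)=\begin{cases}O(1/(p\Lambda)),&s\ne0,\Lambda,\\ O(1/\Lambda),&s=0,\Lambda.\end{cases}$$
Using the product rule once more, together with (2.6) and (2.8), we obtain
$$\begin{aligned}&\|(I+\Delta)\psi_{n+1}-U(I+\sigma_nE)(I+Q)^{-1}\psi_n\|\\&\qquad\le K\Big(\frac p{\Lambda^2}+\frac1{p\Lambda}+\frac{h^{-0.5}}\Lambda+\frac{h^{-0.95}}p+h^{-1.4}\Big)\le KL^{-1.1}.\end{aligned}$$
Here $E$ and $Q$ may be replaced by $E_\circ$ and $Q_\circ$, because $\psi_n$ is supported in $[\Lambda-L,L)$ for $-L\le n<0$.

The vectors inside this norm have disjoint supports for different members of the train. So the same bound holds for the sum $\psi_n^\iota$ of their approximate orbits, and $\|\psi^\iota_{n+1}-T_{\sigma_n}\psi^\iota_n\|\le KL^{-1.1}$. Since $\psi^\iota_{-L}=U^{-L}\varphi$ and $\|T_\sigma\|\le1$,
$$\|\mathcal P_\iota U^{-L}\varphi-\psi_0^\iota\|\le KL^{-0.1}.$$

At time $0$ the whole train has passed the gate. The third coordinate of $\psi_0^\iota$ is odd in $\iota$. In the first two coordinates, $\xi_j$ has become
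$$e^{-\epsilon\Lambda}\big(I-(1-\cos\vartheta)vv^*\big)\xi_j$$
if $\iota\neq0$ and $j\in\mathcal S$, and $e^{-\epsilon\Lambda}\xi_j$ otherwise. Thus, with $\chi=\sin^{-2}(\vartheta/2)\ge1$,
$$\tfrac\chi2\big(\psi_0^{1}+\psi_0^{-1}\big)-(\chi-1)\psi_0^0=e^{-\epsilon\Lambda}\varphi'.$$
Divide by $2\chi-1$ to obtain the $c_\iota$ and $\Gamma=e^{-\epsilon\Lambda}/(2\chi-1)$. If $W\ge1$, then $\Gamma\ge e^{-41/W}$. If $W<1$, then $\Gamma\ge e^{-41}W^2/2$. In both cases $\Gamma\ge(1+1/W)^{-K}$. □

## 3. Main Results

We begin with the upper bound. It involves only the last $h$ steps and needs no monotonicity of $\{\alpha_n\}$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1) under the assumptions of Section 1, including (1.2) but not (1.3). Let $D:[1,\infty)\to(0,\infty)$ be nondecreasing, and let $2\le h\le n$ be integers. Suppose that*

(i) $\sum_{k=n-h+1}^n\alpha_k\le1/h$;

(ii) $\operatorname{disc}(\mathcal I)\le D(|\mathcal I|)$ *for every interval* $\mathcal I\subset(n-h,n]$.

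*Then*
$$r(x_n)\le KR\,e^{-c\,\Phi_D(h)},$$
*where $K$ and $c$ depend only on $N,\kappa,b,\lambda/\alpha,\mu/\beta$.*

*Proof.* Write $\mathcal E_l=\mathcal E((n-l,n])$ and $\varepsilon=\varepsilon((n-h,n])\le2R/h$. Lemma 2.2 with $z=x^*$ gives $\mathcal E_h\le KR^2$. Let $J$ be the largest index with $l_J\le h$.

**Step 1.** Show that there is a constant $K_1\ge1$ such that, for $j+4\le J$,
$$\mathcal E_{l_j}\le\frac{K_1d_j}{1+K_1d_j}\,\mathcal E_{l_{j+4}}+K_1\varepsilon^2,\qquad d_j=D(l_{j+3})+\frac1{l_j}.\tag{3.1}$$

Put $m=n-l_j+1$ and $\mathcal I=[m-l_j^8,m)$. Since $l_j^8=l_{j+3}$, we have $\mathcal E(\mathcal I)\le\mathcal E_{l_{j+4}}-\mathcal E_{l_j}$. Choose $1\le l\le l_j^3$ such that $z=x_{m-l}$ satisfies $\|\mathbf Fz\|^2\le\mathcal E(\mathcal I)/l_j^3$. Apply Lemma 2.2 on $[m,m+l_j)$ with this $z$, and bound $\|x_m-z\|$ by Lemma 2.3. The result is
$$\mathcal E_{l_j}\le K_1d_j\big(\mathcal E_{l_{j+4}}-\mathcal E_{l_j}\big)+K_1(1+d_j)\varepsilon^2.$$
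Adding $K_1d_j\mathcal E_{l_j}$ to both sides and dividing by $1+K_1d_j$ gives (3.1).

**Step 2.** Iterate (3.1).

Let $\mathcal J$ be the set of multiples of $4$ in $[0,J-4]$, and put $S=\sum_{j\in\mathcal J}\log(1+1/d_j)$. By concavity, $\log(1+t/K_1)\ge K_1^{-1}\log(1+t)$ for $t\ge0$. Hence
$$r(x_n)^2\le K\mathcal E_2\le KR^2\big(e^{-S/K_1}+1/h\big).\tag{3.2}$$

**Step 3.** Show that $\Phi_D(h)\le K(1+S)$.

The numbers $\theta_j=\log(1+1/D(l_j))$ are nonincreasing. Let $j_0$ be the largest $j\in\mathcal J$ with $D(l_{j+3})\le1/l_j$, and put $j_0=-4$ if there is none. If $j_0\ge0$, then $S\ge\log(1+l_{j_0}/2)\ge c2^{j_0}$. For $j\in\mathcal J$ with $j>j_0$, we have $d_j\le2D(l_{j+3})$, and so
$$\log(1+1/d_j)\ge\tfrac12\theta_{j+3}\ge\tfrac1{10}(\theta_{j+3}+\dots+\theta_{j+7}).$$
These blocks of indices cover $[j_0+8,J]$. Taking $m=j_0+8$ in (1.4) gives $\Phi_D(h)\le2^{j_0+8}+10S\le K(1+S)$.

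Finally, $\Phi_D(h)\le2^{J+1}\le2\log_2h$. The theorem now follows from (3.2). □

We turn to the matching lower bound.

**Theorem 3.2.** *There are absolute constants $K$ and $\tau_*$ with the following property. Let $D:[1,\infty)\to(0,\infty)$ be nondecreasing with $D(l)\le l^2D(1)$. Let $\frac12\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, and let $n$ satisfy $\tau_n\ge\tau_*$. In (1.1), take*
$$C=H=\ell^2,\quad A=B=0,\quad N=2,\quad\kappa=\delta_k=0,\quad\beta_k=(1-\alpha_k)/5.$$
*Then there are linear nonexpansive mappings $S_1,S_2$, a unit vector $u$, and weights $\eta_i^{(k)}\in[\frac14,\frac34]$ satisfying $\operatorname{disc}(\mathcal I)\le D(|\mathcal I|)$ for all $\mathcal I$, such that the iterates with $f\equiv u$ and $x_1=u$ satisfy*
$$\|x_n-S_1x_n\|\ge e^{-K\Phi_D(\tau_n)}.$$

Here (1.2) holds with $b=1/5$, and $x^*=0$, $R=1$.

*Proof.* Write $\tau=\tau_n$ and $\Phi=\Phi_D(\tau)\ge1$. We work in $\mathcal X\cong\ell^2$. Fix a number $L_*\ge2^{K_0\Phi}$, where $K_0\ge10$ is a large absolute constant.

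**Step 1.** Reduce the problem to an orbit of the operators $T_\sigma$.

For operators $E,Q$ and numbers $\sigma_a\in[-\frac12,\frac12]$ to be chosen below, put
$$S_1=\tfrac14(5T_1^*-I),\quad S_2=\tfrac14(5T_{-1}^*-I),\quad\eta_1^{(k)}=\tfrac12(1+\sigma_{n-1-k}),\quad\eta_2^{(k)}=1-\eta_1^{(k)}.$$
We set $\sigma_a=0$ for $a<0$. By Lemma 2.4, $S_1$ and $S_2$ are nonexpansive. The scheme becomes
$$x_{k+1}=\alpha_ku+(1-\alpha_k)T^*_{\sigma_{n-1-k}}x_k.$$
Thus $\|x_n\|\le1$, and for every $\psi\in\mathcal X$,
$$\langle x_n,\psi\rangle=\sum_{a=0}^{n-1}\pi_a\langle u,\psi_a^\sigma\rangle,\qquad\psi_a^\sigma=T_{\sigma_{a-1}}\cdots T_{\sigma_0}\psi.\tag{3.3}$$
Here $\{\pi_a\}$ is the probability distribution with tails $\sum_{a'\ge a}\pi_{a'}=\prod_{k=n-a}^{n-1}(1-\alpha_k)$.

Since $\{\alpha_k\}$ is nonincreasing, the tail at $j\tau$ is at most $2^{-j}$. The tail at $\tau-1$ exceeds $\frac12$. Consequently,
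$$\sum_aa\pi_a\le2\tau,\qquad\sum_{\tau-1\le a<2\tau}\pi_a>\tfrac14.\tag{3.4}$$

**Step 2.** Construct $E$ and $Q$.

Start from the power of two in $(\tau/100,\tau/50]$, and apply the map $L\mapsto2^{\lceil0.9\log_2L\rceil}$ until the value is at most $L_*$. List the resulting numbers as $L_0<L_1<\dots<L_m$. Then $L_0\le L_*$, and $L_j>L_*$ for $j\ge1$. The case $m=0$ is allowed.

For $1\le j\le m$, use the notation of Lemmas 2.5 and 2.6 with $L=L_j$ and $h=L_{j-1}$. Let $\Psi_j$ be the unitary operator of Lemma 2.5. Let $W_j$ be the power of two with
$$\tfrac1{32}<\frac{W_j}{\min\{D(L_j^{0.1}),L_j^{0.05}\}}\le\tfrac1{16}.$$
Put
$$\Theta_0=I,\quad\Theta_j=\Theta_{j-1}\Psi_j^{-1},\qquad t_0=-2L_0,\quad t_j=t_{j-1}+5L_j,\qquad t_*=t_m+2L_m\le12L_m.$$

For $i<j$, the operator $\Theta_j^{-1}\Theta_i=\Psi_j\cdots\Psi_{i+1}$ moves supports to the right by at most $2L_j$. Since $t_i+3L_i+2L_j\le t_j$, the subspaces
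$$\mathcal V_j=\Theta_j\,\ell^2([t_j,t_j+3L_j);\mathbb C^3),\qquad1\le j\le m,$$
are mutually orthogonal.

On $\mathcal V_j$, define $E$ and $Q$ by conjugating with $\Theta_j$ the sum of two gates with parameter $W_j$. The first is at $t_j+L_j$ and has direction $(\mathbf e_1-\mathbf e_2)/\sqrt2$. The second is at $t_j+2L_j$ and has direction $\mathbf e_1$. On the orthogonal complement of all the $\mathcal V_j$, put $E=Q=0$.

Then $E^*=-E$ and $Q\ge E^*E$. Each $\Theta_j$ commutes with $U$ and $\Delta$. After conjugation and translation, each gate therefore satisfies the hypothesis of Lemma 2.6.

**Step 3.** Follow the orbit of $\psi=g_{L_0}\mathbf e_1$.

Put $\phi_{j,a}=\Theta_jU^ag_{L_j}\mathbf e_1$. We claim that
$$Q\phi_{j,a}=0\quad\text{for }t_j+2L_j\le a\le t_{j+1},\tag{3.5}$$
where $t_{m+1}=\infty$. Indeed:

- In the coordinates given by $\Theta_j$, this vector lies to the right of all gates with index at most $j$.
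- In the coordinates given by $\Theta_{j+1}$, it is a train supported in $[a,a+L_{j+1})$. So it lies to the left of both gates with index $j+1$.
- In the coordinates given by $\Theta_i$, $i>j+1$, it lies to the left of $t_{j+1}+L_{j+1}+2L_i\le t_i$.

By Lemma 2.4(ii) and (2.6), each step in the range (3.5) takes $\phi_{j,a}$ to $\phi_{j,a+1}$ with error at most $KL_j^{-1.4}$, whatever the value of $\sigma_a$. For $j<m$, the total of these errors is at most $KL_{j+1}^{-0.26}$.

At time $t_j$, $j\ge1$, we have $\phi_{j-1,t_j}=\Theta_jU^{t_j}\Psi_j(g_{L_{j-1}}\mathbf e_1)$, which is a translate of the train in Lemma 2.5. During the next $L_j$ steps, apply Lemma 2.6 at the first gate to turn each coefficient $\pm\mathbf e_2$ into $\pm\mathbf e_1$. During the following $L_j$ steps, apply it at the second gate to turn each $-\mathbf e_1$ into $\mathbf e_1$. The resulting train has all its coefficients equal. By the last estimate in (2.6), it lies within $KL_j^{-0.04}$ of $g_{L_j}\mathbf e_1$.

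Each of the $2m$ gates offers three choices of the numbers $\sigma_a$. Put $\sigma_a=0$ at all other times. Multiplying the coefficients from Lemma 2.6, we obtain a finite family of sequences $\sigma$ and real numbers $c_\sigma$ with $\sum|c_\sigma|=1$. Each signed combination of propagators has norm at most $1$, so the errors add. Hence, for $a\ge t_*$,
$$\Big\|\sum_\sigma c_\sigma\psi_a^\sigma-\Gamma\phi_{m,a}\Big\|\le K\Big(\sum_{j=1}^mL_j^{-0.04}+aL_m^{-1.4}\Big),\qquad\Gamma\ge\prod_{j=1}^m(1+1/W_j)^{-K}.\tag{3.6}$$

**Step 4.** Show that $\Gamma\ge e^{-K\Phi}$, with $K$ independent of $K_0$ and $L_*$.

Let $m_0$ attain the minimum defining $\Phi$. For $j\ge1$ we have $L_j>2^{10\Phi}$, and so $l_{m_0}\le L_j^{0.1}\le\tau$. Since $\log L_{j-1}\le0.95\log L_j$, each interval $[l_i,l_{i+1})$ contains at most $14$ of the numbers $L_j^{0.1}$. Therefore
$$\sum_{j=1}^m\log\Big(1+\frac1{W_j}\Big)\le K\sum_{j=1}^m\Big[\log\Big(1+\frac1{D(L_j^{0.1})}\Big)+L_j^{-0.05}\Big]\le K\Phi.$$

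**Step 5.** Verify the discrepancy bound.

Every sequence $\sigma$ in the family consists of zeros and of complete periods of cosines. A period belonging to the scale $L=L_j$ has length $p\ge L^{0.4}$, sum zero, and amplitude $2\pi W_j/p\le L^{-1/3}$. In particular, $|\sigma_a|\le L_*^{-1/3}\le\frac12$.

An interval of length $l$ meets at most two periods without containing them. Each of these contributes at most $2\pi W_j\min\{1,l/p\}$ to the sum of the $\sigma_a$. If $l\ge L^{0.1}$, this is at most $\frac12D(l)$. If $l<L^{0.1}$, it is at most
$$\tfrac12D(L^{0.1})L^{-0.3}\le\tfrac12D(1).$$
So the sum of the $\sigma_a$ over the interval has modulus at most $D(l)$.

The sequence $\gamma_k=\frac45(1-\alpha_k)$ is monotone. Summation by parts gives
$$\Big|\sum_{k\in\mathcal J}\gamma_k\big(\eta_i^{(k)}-\tfrac12\big)\Big|\le\tfrac25D(|\mathcal J|)$$
for every interval $\mathcal J$. Replacing $\frac12$ by the weighted mean over $\mathcal I\supset\mathcal J$ at most doubles the bound $\frac25D(|\mathcal I|)$. Hence $\operatorname{disc}(\mathcal I)\le D(|\mathcal I|)$.

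**Step 6.** Choose $u$ and estimate the residual.

By (3.4) and $\tau<100L_m$, there is an $a_0\in[\tau-1,2\tau)$ such that
$$\sum_{|a-a_0|\le L_m/4}\pi_a\ge\frac1{2000}.$$
Put $u=\phi_{m,a_0}$. Then $\langle u,\phi_{m,a}\rangle\ge0$ for all $a$. By (2.6), this inner product is at least $\frac12$ when $|a-a_0|\le L_m/4$, provided that $\tau_*$ is large.

For $a<t_*$, we have $a_0-a\ge37L_m$. By (3.5) and Lemma 2.4(ii),
$$\|T^*_{\sigma_0}\cdots T^*_{\sigma_{a-1}}u-\phi_{m,a_0-a}\|\le KaL_m^{-1.4}.$$
The vector $\phi_{m,a_0-a}$ is orthogonal to $\psi$, because $\Theta_m^{-1}\psi$ is supported in $[0,3L_m)$. Hence $|\langle u,\psi_a^\sigma\rangle|\le KaL_m^{-1.4}$ for these $a$.

Write $x_n^\sigma$ for the iterate corresponding to $\sigma$. Combining the last estimate with (3.3), (3.4) and (3.6), we get
$$\sum_\sigma c_\sigma\langle x_n^\sigma,\psi\rangle\ge\frac\Gamma{4000}-K\Big(\sum_{j=1}^mL_j^{-0.04}+L_m^{-0.4}\Big).$$
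If $m\ge1$, the error term is at most $KL_*^{-0.04}$. By Step 4 it is at most $\Gamma/8000$ once $K_0$ is large. If $m=0$, then $\Gamma=1$, and the same bound holds once $\tau_*$ is large.

Thus some $\sigma$ in the family satisfies $|\langle x_n^\sigma,\psi\rangle|\ge\Gamma/8000$. The unit vector $\psi$ is supported on at most $L_*$ points, so $\sup_s|x_n^\sigma(s)|^2\ge c\Gamma^2/L_*$. Lemma 2.4(iii) now gives
$$\|x_n^\sigma-S_1x_n^\sigma\|\ge c\,e^{-K\Phi}L_*^{-2}.\tag{3.7}$$
The choice $L_*=2^{K_0\Phi}$ completes the proof. □

The two theorems yield the announced criterion.

**Corollary 3.3.** *Let $D:[1,\infty)\to(0,\infty)$ be nondecreasing with $D(l)\le l^2D(1)$, and let $\frac12\ge\alpha_n\downarrow0$.*

(i) *Every iteration (1.1) satisfying (1.2) and $\operatorname{disc}(\mathcal I)\le D(|\mathcal I|)$ for all $\mathcal I$ obeys*
$$r(x_n)\le KRe^{-c\Phi_D(\tau_n)}\qquad\text{whenever }\tau_n\ge5.$$
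*The right side tends to zero if*
$$\sum_{l\ge2}\frac1{l\log l\,D(l)}=\infty.\tag{3.8}$$

(ii) *Suppose that (3.8) fails. In the setting of Theorem 3.2, there is a single weight sequence obeying the discrepancy bound for which*
$$\limsup_{n\to\infty}\ \sup_{S_1,S_2,u}\|x_n-S_1x_n\|>0.$$
*Moreover, for every positive sequence $\varepsilon_n\to0$, there are fixed $S_1,S_2$, a vector $u$ with $\|u\|\le1$, and weights that obey the discrepancy bound and converge to $(\frac12,\frac12)$, such that $\limsup_n\|x_n-S_1x_n\|/\varepsilon_n=\infty$.*

*Proof.* (i) The definition of $\tau=\tau_n$ gives $\sum_{k=n-\tau+1}^{n-1}\alpha_k<\log2$. By monotonicity, $h=\lfloor\sqrt{\tau-1}\rfloor$ satisfies hypothesis (i) of Theorem 3.1.

Squaring $h$ adds one term to the sum in (1.4). If the minimizing sum is empty, raise $m$ by one. Otherwise the new term is at most the preceding one. Hence $\Phi_D(h^2)\le2\Phi_D(h)$. Since $\tau\le h^4$, the estimate follows from Theorem 3.1.

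Now $\tau_n\to\infty$, and $\Phi_D$ is unbounded exactly when $\sum_j1/D(l_j)=\infty$. Two applications of Cauchy's condensation test show that this is equivalent to (3.8).

(ii) Here $\Phi_D$ is bounded. In the proof of Theorem 3.2, $t_*<n/4$, and all estimates at times $a\ge t_*$ hold for arbitrary $\sigma_a\in[-\frac12,\frac12]$. So (3.7) remains valid if the values $\sigma_a$, $a\ge n/2$, are prescribed in advance.

We may therefore carry out the construction successively at times $n_1<n_2<\cdots$ with $n_{j+1}\ge2n_j$, keeping the weights already chosen. The combined sequence still consists of zeros and complete periods, so Step 5 applies to it. A fixed large value of $L_*$ gives the first assertion.

For the second, use values $L_{*,j}\to\infty$, and take $n_j$ so large that $\varepsilon_{n_j}\le4^{-j}L_{*,j}^{-2}$. The weights converge by Step 5. Form the direct sum of the resulting problems, with $u=\bigoplus_{j\ge1}2^{-j}u_j$. By (3.7), the residual at time $n_j$ is at least $c2^{-j}L_{*,j}^{-2}\ge c2^j\varepsilon_{n_j}$. □

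If also $\sum\alpha_n=\infty$, the last example satisfies every hypothesis of [13, Theorem 3.1]. So under those hypotheses the residual can tend to zero arbitrarily slowly, even with convergent weights.

**Corollary 3.4.** *Let $\alpha_n=\frac12n^{-a}$ with $0<a\le1$, and let $D$ be as in Corollary 3.3. For large $n$, the upper bound of Corollary 3.3(i) with $R=1$ and the lower bound of Theorem 3.2 both have the following form.*

| Discrepancy bound $D(l)$ | Worst-case residual at step $n$ |
|---|---|
| $\omega l^2$, $0<\omega\le\frac12$ | $(\omega+1/n)^{\Theta(1)}$, up to a constant factor |
| a constant $d\ge1$ | $(\log n)^{-\Theta(1/d)}$, up to a constant factor |
| $\asymp(\log\log l)^s$, $0<s<1$ | $\exp\big(-\Theta((\log\log n)^{1-s})\big)$ |
| $\asymp\log\log l$ | $(\log\log n)^{-\Theta(1)}$ |
| $\gtrsim(\log\log l)^s$, $s>1$ | bounded away from zero |

*Proof.* We have $\log\tau_n\asymp\log n$, so it suffices to evaluate (1.4).

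Let $D(l)=\omega l^2$. The choice $m=\min\{m':l_{m'}>\min(h,1/\omega)\}$ gives $\Phi_D(h)\le K\log\min(h,1/\omega)$. Conversely, either $l_m\ge\min(h,1/\omega)^{1/4}$, or the term $j=m$ in (1.4) is at least $\frac12\log(1/\omega)$. This gives the reverse inequality.

In the remaining cases, $\log(1+1/D(l_j))\asymp1/D(l_j)$ and $\log\log l_j\asymp j$ for large $j$. Summing over $j\le\log_2\log_2h$ gives the stated orders. □
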